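# How Long a Linear Data-Driven Kalman Filter Can Run Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven Kalman filter of Hu, Lyu, Duan, Shi and Shi absorbs model error into estimated noise covariances. The proof that it approaches the ideal Kalman filter uses a bound on the state. We determine how far such a guarantee extends when no feedback keeps the state bounded.

We consider all filters that are linear in the online outputs, with coefficients chosen offline. The criterion is the worst error in estimating $Cx_k$ over plants within $\epsilon$ of a nominal one, as $\epsilon\to0$. The plant is unforced and starts in the steady state of its ideal filter. If the nominal spectral radius is at most one, the best filter retains at time $k$ the fraction $\mathrm{cap}^{-2k}$ of the ideal noise reduction. Here $\mathrm{cap}$ is the logarithmic capacity of the union of the unit disc and the real $\epsilon$-pseudospectrum. If the nominal plant is unstable, the fraction descends an explicit staircase on the time scale $\log(1/\epsilon)$.

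Now take $N$ offline experiments of fixed length, and plants within $N^{-1/2}$ of one with spectral radius one and largest unit-circle Jordan block of size $d$. Near-ideal worst-case performance can last for order $N^{1/d}$ steps. For stable time-invariant filters of fixed order it lasts only for order $N^{1/(2d)}\log N$ steps, however the covariances are tuned. The lower bounds need only the state matrix to be unknown. The matching data-driven upper bounds assume a root-$N$ consistent parameter estimate.

## I. Introduction

A Kalman filter with an exact model tracks an unstable plant forever, because its error does not depend on the size of the state. With an identified model, the model error multiplies the state and the filter can diverge. A common remedy is to enlarge the noise covariances. Hu et al. [1] make this systematic in their autocovariance least-squares-based data-driven Kalman filter (ADKF). It identifies a model from $N$ experiments, estimates covariances that include the effect of the model error, and is then run without further learning. This article finds the limits of every linear filter that is learned offline in this way, and shows that covariance tuning does not reach them.

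### A. Related Works

For filters learned offline, Tsiamis, Matni and Pappas [2] prove finite-sample bounds for stable plants, and note that they cannot guarantee a bounded error otherwise. Theorem 3 of [1] bounds the steady-state gap between the ADKF and the ideal filter. Its statement has no stability hypothesis, but its proof invokes a uniform bound on $E\{x_kx_k^T\}$.

Online methods keep re-estimating the filter, so they are nonlinear in the outputs and lie outside our class. The guarantees in [3], [4] and [5] assume, respectively, a non-explosive plant, a stable plant and bounded outputs. For explosive autoregressions, it is classical that parameter estimation leaves a nonvanishing term in the prediction error [6].

Divergence under model error is also classical [7]. Robust Kalman filters give guaranteed error bounds, in steady state for quadratically stable plants [8] and over finite horizons [9]. To our knowledge, the optimal worst-case error has not been determined as a joint function of the horizon and the model accuracy.

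We borrow several ideas. Unstable poles impose interpolation constraints whose cost is measured by Blaschke products [10]. Conformal maps solve gain-margin problems [11]. Filters can be made robust by reducing their parameter sensitivity [12]. Capacity governs extremal polynomials, with oscillating corrections on disconnected sets [13], and such polynomials are used on pseudospectra in numerical analysis [14].

### B. Motivations

It is observed in [1] that the apparent noise covariances diverge for an unstable plant, and feedback is therefore added to the experiments. The same growth affects the filter after it is deployed. This raises three questions.

1. Can a better design remove the bounded-state condition from the steady-state guarantee?
2. If not, how long does near-ideal performance last, and how does it deteriorate?
3. Is adjusting the noise covariances enough to reach the best performance?

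### C. Contributions

All results concern the filters and the unforced plant specified in Section II.

1. For nominal spectral radius at most one, we find the minimax error up to $o(1)$ as $\epsilon\to0$, uniformly in time. The uncertainty enters only through a logarithmic capacity (**Theorem 1**).
2. For unstable plants with any Jordan structure, we find the limiting minimax error away from its jump times (**Theorem 2**). For almost every unstable plant, no finite amount of offline data gives a steady-state improvement on the raw measurement (**Corollary 1**). With one output, a retuned steady-state ADKF loses its whole worst-case benefit at the first jump, while the best filter loses only a fixed factor (**Proposition 2**).
3. For $N$ experiments of fixed length, we obtain horizons that no design can exceed. They are attained when a root-$N$ consistent estimate is available. At spectral radius one, the best horizon is the square of the fixed-order horizon, up to logarithms (**Theorem 3**).

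Section II sets up the problem, and Section III constructs the filter. Section IV states the limits, Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\rho$ is the spectral radius. $\mathbb D$ is the open unit disc, and $z$ is the unit delay. We write $\Phi_A(z)=(I-zA)^{-1}$. For a power series $H=\sum_jH_jz^j$, let $\|H\|_2^2=\sum_j\|H_j\|_F^2$. The letter $c$ denotes positive constants that depend only on the nominal plant and the experimental setup, and may change between occurrences. A subscript as in $c_\beta$ indicates further dependence.

## II. Problem Formulation

### A. System Model

The plant is

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$

with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^p$, and independent white noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$. Write $\theta=(A,C,Q,R)$ and fix a nominal value $\bar\theta$. Bars and hats mark quantities computed from $\bar\theta$ and from an estimate $\hat\theta$.

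**Assumption 1.** $(\bar A,\bar C)$ is observable, $(\bar A,\bar Q^{1/2})$ is controllable, $\bar R\succ0$, and $\bar C$ has full row rank.

Let $\Theta_\epsilon$ consist of the real $\theta$ with $Q\succeq0$ and $R\succ0$ whose four matrices are each within $\epsilon$ of their nominal values. Throughout, $\epsilon$ is small.

Let $P$ be the stabilizing solution of the prediction Riccati equation, and put

$$S=CPC^T+R,\qquad L=APC^TS^{-1},\qquad F=A-LC.$$

Near $\bar\theta$, we have $P\succ0$ and $\rho(F)<1$ [15]. These matrices are Lipschitz in $\theta$ by the implicit function theorem.

**Assumption 2.** In the online run, $u_k=0$ and $x_0\sim\mathcal N(0,P)$ is independent of the noises. The run is independent of the offline data.

The ideal filter is then in steady state from time zero. Its innovations $e_k$ are independent $\mathcal N(0,S)$ vectors, and $y=W(z)e$, where

$$W=I+zC\Phi_AL,\qquad W^{-1}=I-zC\Phi_FL,\qquad W^{-1}C\Phi_A=C\Phi_F.\tag{2}$$

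### B. Data Collection

We use the experiments of [1], with a fixed length $\tau\ge n$. Each starts from a recorded vector $\hat x_0\sim\mathcal N(0,\sigma_x^2I)$ plus an independent unrecorded error $\mathcal N(0,\Pi_0)$. There are $N$ experiments with independent $\mathcal N(0,\sigma_u^2I)$ inputs. Up to $N$ further experiments may use output feedback, with a gain of bounded norm chosen from earlier data. The quantities $B$, $\Pi_0$ and $\sigma_x,\sigma_u>0$ are fixed.

The next assumption is used only for the achievability part of Theorem 3.

**Assumption 3.** There is an estimate $\hat\theta$, with $\hat Q\succeq0$, that has the following property. For each $\delta\in(0,1)$ and all large $N$, its four matrices are within $c_\delta/\sqrt N$ of the truth with probability at least $1-\delta$, uniformly near $\bar\theta$.

**Remark 1.** Regression on $(\hat x_0,u)$ expresses $(A,C)$ as a smooth function of the second moments of one open-loop experiment. By Chebyshev's inequality, Assumption 3 therefore holds when $Q$ and $R$ are known. It also holds for unknown $Q,R$ when $\bar A$ and $\bar C$ are invertible. Indeed, the regression residuals of $y_0$ and $y_1$ have cross-covariance $CA\Pi_0C^T$ and covariances $C\Pi_0C^T+R$ and $C(A\Pi_0A^T+Q)C^T+R$. These determine $\Pi_0$, $R$ and $Q$ smoothly, and $\hat Q$ can be projected onto the semidefinite cone.

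### C. Problem of Interest

Every linear estimate of $Cx_k$ can be written as

$$\hat s_k=y_k-\sum_{j=0}^kH_jy_{k-j}.\tag{3}$$

We call $H(z)=\sum_jH_jz^j$ a *filter*. A *design* chooses $H$ as a measurable function of $k$ and the offline data, so time-varying filters with unlimited memory are included. A filter has *order at most $q$* if $H$ has a Schur-stable time-invariant realization with at most $q$ states. Define

$$J_k(H,\theta)=E\|\hat s_k-Cx_k\|^2,\qquad J_k^*(\epsilon)=\inf_H\sup_{\theta\in\Theta_\epsilon}J_k(H,\theta),$$

where the expectation is over the online run. We express results through

$$\bar J(\gamma)=\operatorname{tr}\bar R-\gamma^2\operatorname{tr}(\bar R\bar S^{-1}\bar R).\tag{4}$$

At $\bar\theta$, the ideal filter has error $\bar J(1)$ and the raw measurement has error $\bar J(0)$. Thus $\gamma^2$ is the fraction of the ideal noise reduction that is retained. We seek the best $\gamma$, given the accuracy $\epsilon$ or the number of experiments $N$.

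**Remark 2.** The target $Cx_k$ is the state when $C=I$, as in both examples of [1]. Unlike $x_k$, it does not depend on the state coordinates, which online outputs cannot determine [4]. Our lower bounds keep $C=\bar C$, so they apply to $\bar C\hat x_{k|k}$ for every linear state estimate $\hat x_{k|k}$.

## III. A Corrected Data-Driven Kalman Filter

### A. The Error of a Linear Filter

**Lemma 1.** Under Assumptions 1 and 2, let $\theta\in\Theta_\epsilon$ and $U=HW$. Then

$$J_k(H,\theta)=\operatorname{tr}R-2\operatorname{tr}(U_0R)+\sum_{j=0}^k\|U_jS^{1/2}\|_F^2,\tag{5}$$

$$J_k(H,\theta)\ge\|(I-H(0))R^{1/2}\|_F^2.\tag{6}$$

If $H$ has degree at most $k$ and $J_k(H,\theta)\le\operatorname{tr}\bar R+1$, then

$$\|H\|_2\le c,\qquad\|M(A)\|\le c,\qquad\text{where }M(A)=\sum_{j=0}^kH_jCA^{k-j}.\tag{7}$$

*Proof:* See Appendix A.

Applying $M(A)$ to an eigenvector suggests that $H(z)$ must be about as small as $|z|^k$ wherever $1/z$ is a possible eigenvalue. The next construction enforces this with one scalar function.

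### B. The Correction

**Algorithm 1.**

*Input:* an estimate $\hat\theta$, and a real rational scalar function $b$ with $|b|\le1$ on $\overline{\mathbb D}$.

1. Run the steady-state Kalman filter of $\hat\theta$ to obtain the residuals $r=\hat W^{-1}y$.
2. Compute $\tilde r_k=\sum_{j=0}^kb_jr_{k-j}$.
3. Return $\hat s_k=y_k-b(0)\hat R\hat S^{-1}\tilde r_k$.

For $b=1$, this is the steady-state form of the ADKF built on $\hat\theta$. An all-pass $b$ does not amplify white residuals, and its zeros suppress the growing terms caused by model error. The price is the factor $b(0)^2$.

**Proposition 1.** Under Assumptions 1 and 2, let $\theta,\hat\theta\in\Theta_\epsilon$ and $G=\hat W^{-1}W-I$. Then

$$G=G_1+G_2\Phi_AL,\tag{8}$$

where $G_1,G_2$ are holomorphic on $\overline{\mathbb D}$ and bounded there by $c\epsilon$. The filter $H$ of Algorithm 1 satisfies

$$J_k(H,\theta)\le\bar J(b(0))+c(\epsilon+D+D^2),\qquad D^2=\sum_{j=0}^k\|(bG)_j\|_F^2.\tag{9}$$

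*Proof:* See Appendix A.

## IV. Performance Limits

Assumptions 1 and 2 hold from here on. Every lower bound remains valid when $C,Q,R$ are known and only $A$ varies.

### A. Spectral Radius at Most One

Let $\Lambda_\epsilon$ be the set of eigenvalues of real matrices within $\epsilon$ of $\bar A$. Let $\operatorname{cap}_\epsilon$ be the logarithmic capacity of $\overline{\mathbb D}\cup\Lambda_\epsilon$. When $\rho(\bar A)=1$, let $d$ be the largest size of a Jordan block of $\bar A$ with eigenvalue on the unit circle.

**Theorem 1 (Capacity law).** If $\rho(\bar A)\le1$, then

$$\lim_{\epsilon\to0}\ \sup_{k\ge0}\ \bigl|J_k^*(\epsilon)-\bar J(\operatorname{cap}_\epsilon^{-k})\bigr|=0.\tag{10}$$

If $\rho(\bar A)=1$, then also

$$c^{-1}\epsilon^{2/d}\le\log\operatorname{cap}_\epsilon\le c\,\epsilon^{2/d}.\tag{11}$$

In that case, for every $\alpha>0$ and all small $\epsilon$, a filter of order at most $c_\alpha(1+k\epsilon^{1/d})$ has worst-case error at most $J_k^*(\epsilon)+\alpha$.

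*Proof:* See Appendices B and C.

**Remark 3.** When $\rho(\bar A)=1$, some plants in $\Theta_\epsilon$ grow exponentially on the time scale $\epsilon^{-1/d}$. The optimal error changes only on the much longer scale $\epsilon^{-2/d}$. The lower bound uses these slightly unstable plants, so it does not cover a designer who knows in advance that $\rho(A)\le1$.

### B. Unstable Plants

For each distinct eigenvalue $\lambda$ of $\bar A$ with $|\lambda|>1$, let $d_\lambda$ be the size of its largest Jordan block. Call $t>0$ *regular* if no $t\log|\lambda|$ is an integer, and put

$$m_\lambda=\lfloor t\log|\lambda|\rfloor,\qquad\gamma_t=\prod_{|\lambda|>1}|\lambda|^{-d_\lambda m_\lambda}.$$

**Theorem 2 (Staircase).** Let $\rho(\bar A)>1$. If $\epsilon\to0$ and $k/\log(1/\epsilon)$ tends to a regular $t$, then

$$J_k^*(\epsilon)\to\bar J(\gamma_t).\tag{12}$$

The limit is attained by Algorithm 1 with any $\hat\theta\in\Theta_\epsilon$ and

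$$b(z)=\prod_{|\lambda|>1}\Bigl(\frac{1-\lambda z}{\lambda^*-z}\Bigr)^{d_\lambda m_\lambda},\tag{13}$$

where $\lambda^*$ is the complex conjugate of $\lambda$.

*Proof:* See Appendix D.

Each time a mode grows by another factor $1/\epsilon$, the filter must cancel one more order of the model error. The retained noise reduction is then divided by $|\lambda|^{2d_\lambda}$. In the long run none remains.

**Corollary 1.** Fix $C,Q,R$, any $N$ and $\tau$, and any design. For Lebesgue-almost every $A$ with $\rho(A)>1$ for which Assumption 1 holds, almost surely

$$\limsup_{k\to\infty}J_k(H,\theta)\ge\operatorname{tr}R.$$

*Proof:* See Appendix E.

Hence no design in our class can remove the bounded-state condition behind [1, Theorem 3]. Covariance tuning can also fail much earlier than necessary.

**Proposition 2.** In Theorem 2, let $p=1$ and $t\log\rho(\bar A)>1$. For each $\epsilon$, let $\hat s_k=\hat C\hat x_{k|k}$ come from a stable steady-state Kalman filter with arbitrary covariances and with $\|\hat A-\bar A\|\le\epsilon$. Then

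$$\liminf_{\epsilon\to0}\ \sup_{\theta\in\Theta_\epsilon}J_k(H,\theta)\ge\bar J(0).$$

*Proof:* See Appendix E.

### C. Horizons from $N$ Experiments

A design may use more of the data than a confidence ball. The next theorem shows that this does not change the horizons. Given a design and times $k=k_N$, define

$$\mathsf P_N(x)=\inf_{\theta\in\Theta_{1/\sqrt N}}\Pr\nolimits_\theta\{J_k(H,\theta)\le x\}.$$

The *minimax design* minimizes the supremum of $J_k(H,\theta')$ over plants $\theta'$ within $c_\delta/\sqrt N$ of $\hat\theta$. This is a convex semi-infinite program, and it does not use $\bar\theta$.

**Theorem 3.** Fix $\alpha>0$ and $\delta\in(0,1)$, and let $N\to\infty$. Every design obeys the following bounds.

1. If $\rho(\bar A)>1$ and $2k/\log N$ tends to a regular $t$, then $\mathsf P_N(\bar J(\gamma_t)-\alpha)\to0$.
2. If $\rho(\bar A)=1$ and $k/N^{1/d}\to\infty$, then $\mathsf P_N(\bar J(0)-\alpha)\to0$.
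3. Suppose $\rho(\bar A)=1$ and the design returns filters of order at most $q=q_N\ge1$. If $k/(qN^{1/(2d)}\log N)\to\infty$, then $\mathsf P_N(\bar J(0)-\alpha)\to0$.

Under Assumption 3, these bounds are matched as follows.

4. In the setting of item 1, the minimax design has $\liminf\mathsf P_N(\bar J(\gamma_t)+\alpha)\ge1-\delta$.
5. If $\rho(\bar A)=1$ and $k=o(N^{1/d})$, the minimax design has $\liminf\mathsf P_N(\bar J(1)+\alpha)\ge1-\delta$.
6. If $\rho(\bar A)=1$ and $k=o(N^{1/(2d)}\log N)$, Algorithm 1 with $b=1$ has $\liminf\mathsf P_N(\bar J(1)+\alpha)\ge1-\delta$.

*Proof:* See Appendix F.

**Remark 4.** A stable steady-state ADKF has order at most $n$, whatever its model and covariances. By items 3 and 6, no tuning improves the order of magnitude of its horizon. Item 3 also shows that the growth of the filter order in Theorem 1 is necessary, up to a logarithm.

## V. Examples

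The values below are computed from the theorems, not from simulations.

### A. Integrators

For the random walk $\bar A=\bar C=1$, we have $\Lambda_\epsilon=[1-\epsilon,1+\epsilon]$. The map $\zeta\mapsto\zeta+1/\zeta$ takes the exterior of $\overline{\mathbb D}\cup\Lambda_\epsilon$ to the exterior of a segment, whose capacity is a quarter of its length. Hence

$$\operatorname{cap}_\epsilon=1+\frac{\epsilon^2}{4(1+\epsilon)},\qquad J_k^*(\epsilon)=\bar R-e^{-k\epsilon^2/2}\,\frac{\bar R^2}{\bar S}+o(1).$$

Half of the ideal noise reduction survives at $k\approx1.39/\epsilon^2$. By then the mode $1+\epsilon$ has grown by a factor exponential in $1/\epsilon$.

For a double integrator, $d=2$. The horizon in Theorem 3 is of order $N^{1/2}$ for general linear filters and $N^{1/4}\log N$ for filters of fixed order.

### B. A Scalar Unstable Plant

Take $\bar A=1.1$, $\bar C=\bar R=1$ and $\bar Q=0.008$, so that $\bar P=0.25$ and $\bar S=1.25$. Let $k_1=\log(1/\epsilon)/\log1.1$. Theorem 2 and Proposition 2 give the following limiting worst-case errors.

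| $k/k_1$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ |
|---|---|---|---|---|
| Ideal filter | 0.200 | 0.200 | 0.200 | 0.200 |
| Best linear filter | 0.200 | 0.339 | 0.454 | 0.548 |
| Steady-state ADKF, best covariances | 0.200 | $\ge1$ | $\ge1$ | $\ge1$ |

## VI. Conclusion

For linear filters learned offline and run on an unforced plant, the cost of model error has an exact asymptotic form. It is a power of a logarithmic capacity when the nominal spectral radius is at most one, and a staircase when it exceeds one. A scalar correction of the Kalman residuals attains both limits, and covariance tuning in general does not. We have not determined the error at the jump times, the best constants in the horizons at spectral radius one, or the horizons when $\tau$ grows with $N$.

## VII. Appendix

In lower bounds we truncate $H$ at degree $k$, fix $(C,Q,R)=(\bar C,\bar Q,\bar R)$, and write $J_k(H,A)$. Besides basic potential theory, we use two published inequalities.

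- *Beurling's estimate* [16]. Suppose a closed connected set meets both $\{|z-a|\le\sigma r\}$ and $\{|z-a|\ge r\}$. In the disc $\{|z-a|<r\}$ with that set removed, the harmonic measure of the outer circle from $a$ is at most an absolute constant times $\sqrt\sigma$.
- *The multivariate Remez inequality* [17]. Suppose a polynomial is bounded by $s$ on a subset of a fixed convex body of relative volume at least $\mu>0$. Then its coefficients are bounded by $s$ times a constant depending only on $\mu$, the degree and the body.

### A. Proofs of Lemma 1 and Proposition 1

The error is

$$\hat s_k-Cx_k=v_k-\sum_{j=0}^kH_jy_{k-j}=v_k-\sum_{j=0}^kU_je_{k-j}.$$

We have $E\{v_ke_k^T\}=R$, and $v_k$ is independent of earlier innovations. This gives (5).

Now expand the error in the independent variables $x_0$, $w_j$ and $v_j$. The coefficients of $x_0$, $v_k$ and $v_{k-j}$ ($j\ge1$) are $-M(A)$, $I-H_0$ and $-H_j$. Since $P,R\succeq c^{-1}I$, (6) and (7) follow.

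For Proposition 1, write $G=\hat W^{-1}(W-\hat W)$. Using (2) and $\Phi_A-\Phi_{\hat A}=z\Phi_{\hat A}(A-\hat A)\Phi_A$, we obtain (8) with

$$G_1=z\hat C\Phi_{\hat F}(L-\hat L),\qquad G_2=z\hat W^{-1}(C-\hat C)+z^2\hat C\Phi_{\hat F}(A-\hat A).$$

Both are $O(\epsilon)$ on $\overline{\mathbb D}$.

For Algorithm 1, $U=b(0)\hat R\hat S^{-1}(bI+bG)$, and $U_0=b(0)^2\hat R\hat S^{-1}$. Since $\|b\|_2\le1$, the last term of (5) is at most

$$b(0)^2\bigl(\|\hat R\hat S^{-1}S^{1/2}\|_F+cD\bigr)^2.$$

Replacing $R,\hat R,S,\hat S$ by their nominal values gives (9). ∎

### B. Estimates for Spectral Radius One

Let $\rho(\bar A)=1$ and $\eta=\epsilon^{1/d}$. Let $Z$ be the set of poles of $\Phi_{\bar A}$ on the unit circle.

**Lemma 2.** There is a constant $\kappa\ge1$ with the following properties. Let $V$ be the union of the closed discs of radius $\kappa\eta$ about $Z$, and let $\|A-\bar A\|\le\epsilon$.

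1. In a fixed neighborhood of $\overline{\mathbb D}$, outside the interior of $V$, we have $\|\Phi_A(z)\|\le c\operatorname{dist}(z,Z)^{-d}$.
2. If $z\in V$ is at distance at least $\beta\eta$ from the poles of $\Phi_A$ in $V$, then $\|\Phi_A(z)\|\le c_\beta/\epsilon$.
3. Some real matrix within $\epsilon/2$ of $\bar A$ has spectral radius at least $1+\eta/c$.

*Proof:* Near $\overline{\mathbb D}$ we have $\|\Phi_{\bar A}(z)\|\le c\operatorname{dist}(z,Z)^{-d}$. For large $\kappa$, a Neumann series gives item 1.

On a disc of $V$, multiply $\Phi_A$ by $\prod_i(z-z_i)$, where the $z_i$ are the at most $n$ zeros of $\det(I-zA)$ in that disc. The product is holomorphic. The maximum principle and item 1 give $\|\Phi_A(z)\|\le c(2\kappa/\beta)^n/\epsilon$ for $\beta\le1$, which proves item 2.

For item 3 with $d=1$, scale $\bar A$. For $d\ge2$, choose coordinate vectors $u,v$ such that $\phi(\zeta)=v^T(\zeta I-\bar A)^{-1}u$ has a pole of order $d$ at some $\lambda$ with $|\lambda|=1$. The solutions of $1/\phi(\zeta)=s$ are eigenvalues of $\bar A+suv^T$. For $s=\pm\epsilon/2$, those near $\lambda$ are asymptotic to $2d\ge4$ equally spaced points on a circle about $\lambda$ of radius proportional to $\eta$. One of these points is within angle $\pi/4$ of the outward normal. ∎

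Call a set $\mathcal K$ *admissible* if it is closed and connected, contains $\{|z|\ge1\}$, and meets $\mathbb D$ only within $(\kappa+1)\eta$ of $Z$. The component $\Omega$ of its complement that contains $0$ is simply connected. Let $\omega$ be harmonic measure on $\partial\Omega$ from $0$, and put

$$\ell(\mathcal K)=\int\log(1/|z|)\,d\omega.$$

Then $e^{-\ell(\mathcal K)}$ is the conformal radius of $\Omega$ at $0$. On the unit circle, $\omega$ is dominated by normalized arc length. Moreover,

$$\omega\{\operatorname{dist}(z,Z)\le x\}\le cx,\qquad\text{and hence}\qquad\omega(\mathbb D)\le c\eta.\tag{14}$$

To see this, consider the harmonic measure in $\mathbb D$ of the boundary points within $2x$ of $Z$. It is $O(x)$ at $0$ and is bounded below within $x$ of $Z$. The mean value property on $\Omega$ gives (14).

Define

$$\mathcal K_\epsilon=\{|z|\ge1\}\cup\{1/\lambda:\lambda\in\Lambda_\epsilon,\ \lambda\ne0\}.$$

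This set is connected, because eigenvalues move continuously along the segment from $A$ to $\bar A$. By Lemma 2 it is admissible. Inversion $z\mapsto1/z$ gives $\ell(\mathcal K_\epsilon)=\log\operatorname{cap}_\epsilon$.

**Lemma 3.** The bounds (11) hold. If $\mathcal K\subset\mathcal K'$ are admissible and every point of $\mathcal K'$ is within $\sigma\eta$ of $\mathcal K$, then

$$0\le\ell(\mathcal K')-\ell(\mathcal K)\le c\sqrt\sigma\,\eta^2.\tag{15}$$

*Proof:* The upper bound in (11) follows from (14), since $\log(1/|z|)\le c\eta$ on $\partial\Omega$.

A simply connected subdomain of $\mathbb D$ that omits a point of modulus $r$ has conformal radius at most $4r/(1+r)^2$ at $0$. This follows by composing its Riemann map with a rotated Koebe function and applying the one-quarter theorem. Lemma 2(3) supplies $1-r\ge\eta/c$, which gives the lower bound in (11).

Let $g_\Omega$ be the Green function of $\Omega$ with pole $0$, extended by zero. The mean value property of $g_\Omega+\log|z|$ on $\Omega'$ gives

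$$\ell(\mathcal K')-\ell(\mathcal K)=\int g_\Omega\,d\omega'.$$

Let $a\in\partial\Omega'\cap\mathbb D$. On the disc of radius $\eta$ about $a$, we have $g_\Omega\le\log^+(1/|z|)\le c\eta$. Beurling's estimate gives $g_\Omega(a)\le c\sqrt\sigma\,\eta$. Now (14) gives (15). ∎

### C. Proof of Theorem 1

If $\rho(\bar A)<1$, then $\operatorname{cap}_\epsilon=1$ for small $\epsilon$. Proposition 1 with $b=1$ has $D=O(\epsilon)$, and optimality of the Kalman filter gives the lower bound. Assume from now on that $\rho(\bar A)=1$, and write $\ell=\ell(\mathcal K_\epsilon)$.

*Step 1: a good filter is small at all possible poles.* It suffices to consider $H$ with $J_k(H,A)\le\operatorname{tr}\bar R+1$ for all $\|A-\bar A\|\le\epsilon$. Put $\mathcal K^-=\mathcal K_{\epsilon-\epsilon^2}$ and $\ell^-=\ell(\mathcal K^-)$.

Let $z\in\mathbb D$ be a pole of $\Phi_A$, and let $A^-=\bar A+(1-\epsilon)(A-\bar A)$. Either $z$ is a pole of $\Phi_{A^-}$, or $\|\Phi_{A^-}(z)\|\ge\epsilon^{-2}$. By Lemma 2(2), $\mathcal K_\epsilon$ therefore lies within $o(\eta)$ of $\mathcal K^-$. Lemma 3 gives $\ell^-/\ell\to1$, so

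$$\sup_k|e^{-2k\ell^-}-e^{-2k\ell}|\to0.\tag{16}$$

For $z\in\mathcal K^-\cap\mathbb D$, choose $A$ within $\epsilon-\epsilon^2$ of $\bar A$ and a unit vector $\xi$ with $A\xi=\xi/z$. Let $T=I+c_0\epsilon^2X$, with $X$ real and $\|X\|\le1$. For a small constant $c_0$, the matrix $TAT^{-1}$ is within $\epsilon$ of $\bar A$. We have

$$M(TAT^{-1})T\xi=z^{-k}H(z)\bar CT\xi,\tag{17}$$

and this is bounded by (7). Subtract the case $X=0$, and let $X$ range over the matrices with a single unit entry. Since $\bar C$ has full row rank,

$$\|H(z)\|\le c\epsilon^{-2}|z|^k\qquad(z\in\mathcal K^-\cap\mathbb D).$$

*Step 2: the lower bound.* Let $U=H\bar W$ and $f=\sum_{j\le k}U_j\bar S^{1/2}z^j$. For $j>k$ we have $U_j=M(\bar A)\bar A^{j-k-1}\bar L$. Hence

$$f=\bigl(H\bar W-z^{k+1}M(\bar A)\Phi_{\bar A}\bar L\bigr)\bar S^{1/2}.$$

It follows that $\|f(z)\|_F\le c\epsilon^{-2}|z|^k\operatorname{dist}(z,Z)^{-d}$ on $\mathcal K^-\cap\mathbb D$. Let $\omega$ be the harmonic measure for $\mathcal K^-$. By (14),

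$$\int_{\mathbb D}\log\|f\|_F^2\,d\omega\le-2k\ell^-+c\eta\log(1/\epsilon).$$

Put $s=\|f\|_2^2+\epsilon$. On the unit circle, use $\log x\le\log s+x/s-1$ and the domination of $\omega$ by arc length. This gives

$$\int_{\partial\mathbb D}\log\|f\|_F^2\,d\omega\le\log s+\omega(\mathbb D)\bigl(1+\log(1/\epsilon)\bigr).$$

Since $\log\|f\|_F^2$ is subharmonic, $\|f(0)\|_F^2\le(1+o(1))e^{-2k\ell^-}s$, uniformly in $k$ and $H$. By (5), Cauchy–Schwarz and completing the square in $\sqrt s$,

$$J_k(H,\bar\theta)\ge\operatorname{tr}\bar R-2\|f(0)\|_F\|\bar S^{-1/2}\bar R\|_F+s-\epsilon\ge\bar J(e^{-k\ell^-})-o(1).$$

Together with (16), this is the lower bound in (10).

*Step 3: construction of $b$.* Fix $t_0>0$ and $\beta\in(0,1/2)$. For $k>t_0\eta^{-2}$, use $H=0$. By (11), its worst-case error exceeds $\bar J(e^{-k\ell})$ by at most $ce^{-t_0/c}+c\epsilon$.

For $k\le t_0\eta^{-2}$, define

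$$\mathcal K'=\mathcal K_\epsilon\cup\{z:\operatorname{dist}(z,\mathcal K_\epsilon\cap V)\le2\beta\eta\},\qquad Y=\{z\in\mathbb D:\operatorname{dist}(z,\mathcal K_\epsilon\cap V)\le\beta\eta\}.$$

The set $\mathcal K'$ is admissible, and $Y$ is at distance at least $\beta\eta$ from $\Omega'$. The Green function of the disc is

$$g(z,a)=\log\Bigl|\frac{1-a^*z}{z-a}\Bigr|=\frac12\int_0^1\frac{(1-|z|^2)(1-|a|^2)\,dx}{|z-a|^2+x(1-|z|^2)(1-|a|^2)}.\tag{18}$$

For $z\in Y$, it is harmonic in $a$ near $\overline{\Omega'}$ and vanishes for $|a|=1$. Therefore

$$\int_{\mathbb D}g(z,a)\,d\omega'(a)=\log(1/|z|)\qquad(z\in Y).\tag{19}$$

Split $\partial\Omega'\cap\mathbb D$ into at most $c_\beta$ Borel pieces $E_i$ of diameter at most $\beta^3\eta$. Let $a_i$ have least modulus in $\overline{E_i}$, and put

$$\omega_i=\int_{E_i}\frac{1-|a|^2}{1-|a_i|^2}\,d\omega'(a)\le\omega'(E_i).$$

For $z\in Y$ and $a\in E_i$, we have $|z-a|\ge\beta\eta$ and $1-|z|^2\le c\eta$. Replacing $a$ by $a_i$ thus changes the denominator in (18) by at most $c_1\beta|z-a|^2$, for a constant $c_1$. Hence

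$$\int_{E_i}g(z,a)\,d\omega'(a)\le(1+c_1\beta)\,\omega_i\,g(z,a_i).$$

Let $b$ be the Blaschke product with $b(0)>0$ and a zero of multiplicity $\lceil(1+c_1\beta)k\omega_i\rceil$ at each $a_i$. By (19),

$$|b(z)|\le|z|^k\qquad(z\in Y).\tag{20}$$

By (14), its degree is at most $ck\eta+c_\beta$. On the pieces $E_i$, we have $2\log(1/|a|)=(1-|a|^2)(1+O(\eta))$. Using (11) and (15),

$$\log\frac1{b(0)}\le(1+c_1\beta)(1+c\eta)k\,\ell(\mathcal K')+c_\beta\eta\le k\ell+ct_0\sqrt\beta+o(1).\tag{21}$$

To obtain real coefficients, replace $b(z)$ by $\frac12[b(z)+b(z^*)^*]$. Since $Y$ is symmetric, this preserves (20), (21) and $|b|\le1$. It at most doubles the degree.

*Step 4: the remainder.* Take $\hat\theta=\bar\theta$ and any $\theta\in\Theta_\epsilon$. Remove from $\mathbb D$ the closed discs of radius $\beta\eta$ about the poles of $\Phi_A$ in $V$. The remaining boundary consists of a part $\Gamma_0$ of the unit circle and a set $\Gamma_1\subset Y$ of arcs of at most $n$ small circles. Cauchy's formula gives

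$$(bG)_j=\frac1{2\pi i}\int_{\Gamma_0\cup\Gamma_1}b(z)G(z)z^{-j-1}\,dz.$$

By (8) and Lemma 2, on this contour

$$\|G(z)\|\le c_\beta\min\{1,\ \epsilon\operatorname{dist}(z,Z)^{-d}\}.$$

Thus $\int_{\Gamma_0}\|G\|_F^2\,|dz|\le c_\beta\eta$. By Bessel's inequality, the contributions of $\Gamma_0$ have sum of squares at most $c_\beta\eta$.

On a small circle with center $z_i$, we have $|z|^2=|z_i|^2+\beta^2\eta^2+2|z_i|\beta\eta\cos\phi$ for an angular parameter $\phi$. The part with $0\le1-|z|\le x$ therefore has length at most $c\sqrt{\eta x}$. By (20), the contribution of $\Gamma_1$ to $(bG)_j$, for $j\le k$, is at most

$$c_\beta\int_{\Gamma_1}|z|^{k-j}\,|dz|\le c_\beta\sqrt{\frac{\eta}{k-j+1}}.$$

Summing the squares gives

$$D^2\le c_\beta\,\eta\log(k+2).\tag{22}$$

This tends to zero for $k\le t_0\eta^{-2}$. By (9) and (21), the worst-case error is at most $\bar J(e^{-k\ell})+ct_0\sqrt\beta+o(1)$.

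Choosing $t_0$ large and then $\beta$ small proves (10). The filter has order at most $n+p\deg b$, which proves the last assertion. ∎

### D. Proof of Theorem 2

Fix a small $\beta>0$. For each unstable eigenvalue $\lambda$ of $\bar A$, let $\Gamma_\lambda$ be the circle of radius $\beta$ about $1/\lambda$. For $A$ near $\bar A$, let $\mathcal P_\lambda(A)$ be the spectral projector for the eigenvalues whose reciprocals lie inside $\Gamma_\lambda$.

*Upper bound.* The function (13) has real coefficients, is all-pass, and satisfies $|b(0)|=\gamma_t$. Express $(bG)_j$ as a Cauchy integral over $|z|=1-\beta$ minus the integrals over the $\Gamma_\lambda$. For $j\le k$, the first integral is at most $c_\beta\epsilon(1-\beta)^{-k}$.

Inside $\Gamma_\lambda$, the function $b$ is $(1/z-\lambda)^{d_\lambda m_\lambda}$ times a holomorphic function. Also, the two functions

$$(1/z-\lambda)^{d_\lambda m_\lambda}\Phi_A(z)\qquad\text{and}\qquad\Phi_A(z)(A-\lambda I)^{d_\lambda m_\lambda}\mathcal P_\lambda(A)$$

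differ there by a holomorphic function, so one may replace the other in the integral.

The matrix $(A-\lambda I)^{d_\lambda}\mathcal P_\lambda(A)$ is analytic in $A$ and vanishes at $\bar A$. It is therefore $O(\epsilon)$. By (8), the integral over $\Gamma_\lambda$ is at most

$$c_{\beta,t}\,\epsilon^{m_\lambda+1}(|\lambda|^{-1}-\beta)^{-k}.$$

Since $t\log|\lambda|<m_\lambda+1$, for small $\beta$ all these bounds are at most a fixed positive power of $\epsilon$. Hence $D\to0$ uniformly on $\Theta_\epsilon$, and (9) gives the upper bound.

*Lower bound.* We prove a form that also serves for Theorem 3.

**Lemma 4.** In the setting of Theorem 2, suppose that along a sequence $\epsilon\to0$ there are filters $H$ with $J_k(H,\bar A+\epsilon\Delta)\le\operatorname{tr}\bar R+1$ on a subset of $\{\|\Delta\|\le1\}$ of relative volume at least $\mu>0$. Then a subsequence converges locally uniformly on $\mathbb D$ to a function $H_*$. For each unstable $\lambda$, both $H_*$ and $H_*\bar C\Phi_{\bar A}$ are holomorphic at $1/\lambda$ and vanish there to order at least $d_\lambda m_\lambda$.

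*Proof:* The subsequence exists by (7). Fix $\lambda$, and write $m=m_\lambda$ and $\Phi=\Phi_{\bar A}$. For $l\ge0$, define

$$\Psi_l(A)=\oint_{\Gamma_\lambda}z^{l-1}H(z)\bar C\Phi_A(z)\,dz=M(A)\oint_{\Gamma_\lambda}z^{k+l-1}\Phi_A(z)\,dz.\tag{23}$$

The two expressions agree because $(A^{k-j}-z^{j-k}I)\Phi_A(z)$ is holomorphic inside $\Gamma_\lambda$.

The first expression shows that $\Psi_l$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $\bar A$. On the given subset, the second expression and (7) give

$$\|\Psi_l(\bar A+\epsilon\Delta)\|\le c_\beta(|\lambda|^{-1}+\beta)^k=o(\epsilon^m).$$

The last step holds for small $\beta$ because $t\log|\lambda|>m$.

The Taylor polynomial of degree $m$ of $\Delta\mapsto\Psi_l(\bar A+\epsilon\Delta)$ has remainder $O(\epsilon^{m+1})$. It is thus $o(\epsilon^m)$ on the subset, and by the Remez inequality so are its coefficients. Divide its part of degree $m$ by $\epsilon^m$ and pass to the limit. This gives

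$$\oint_{\Gamma_\lambda}z^{l+m-1}H_*\bar C\Phi(\Delta\Phi)^m\,dz=0\qquad\text{for all }l\ge0\text{ and all real }\Delta.\tag{24}$$

So $H_*\bar C\Phi(\Delta\Phi)^m$ has no pole at $1/\lambda$. Take $\Delta=uv^T$ and multiply on the right by $u$. Then $H_*\bar C\Phi u\,(v^T\Phi u)^m$ has no pole there.

For real $u$ outside a proper subspace, $v$ can be chosen so that $v^T\Phi u$ has a pole of order $d_\lambda$. Such $u$ span $\mathbb R^n$, so $H_*\bar C\Phi$ vanishes to order at least $d_\lambda m$. Multiplying by $I-z\bar A$ and by a right inverse of $\bar C$ gives the same for $H_*$. ∎

Let $\pi_\epsilon$ be uniform on $\{\|A-\bar A\|\le\epsilon\}$. We claim that for every $\alpha>0$,

$$\sup_H\pi_\epsilon\{A:J_k(H,A)\le\bar J(\gamma_t)-\alpha\}\to0.\tag{25}$$

If not, Lemma 4 applies along a sequence. Choose one $A$ from each of the sets in (25). The coefficients of $HW$ converge to those of $U_*=H_*\bar W$. By (5) and Fatou's lemma,

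$$\operatorname{tr}\bar R-2\operatorname{tr}(U_*(0)\bar R)+\|U_*\bar S^{1/2}\|_2^2\le\bar J(\gamma_t)-\alpha.\tag{26}$$

In particular, $U_*$ has square-summable coefficients. By Lemma 4, $U_*=H_*+zH_*\bar C\Phi_{\bar A}\bar L$ is divisible by the all-pass function (13). Division by it preserves $\|\cdot\|_2$, so

$$\|U_*(0)\bar S^{1/2}\|_F\le\gamma_t\|U_*\bar S^{1/2}\|_2.$$

By Cauchy–Schwarz and completing the square, the left side of (26) is at least $\bar J(\gamma_t)$. This contradiction proves (25), and hence the lower bound in (12). ∎

### E. Proofs of Corollary 1 and Proposition 2

*Corollary 1.* Fix an unstable $\bar A$ satisfying Assumption 1, an unstable eigenvalue $\lambda$, and a small $\beta$ with $|\lambda|^{-1}+\beta<1$. Work in a small fixed ball about $\bar A$, and fix the offline data.

Suppose that $\limsup_kJ_k<\operatorname{tr}R$ on a subset of this ball of positive measure. Then for some $\alpha>0$ and $k_0$, the bound $J_k\le\operatorname{tr}R-\alpha$ holds for all $k\ge k_0$ on a set of positive measure. By (7), the filters have a subsequential limit $H_*$.

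By (23), the functions $\Psi_l$ formed with $H_*$ vanish on that set. They are analytic, so they vanish identically. Hence (24) holds for every $m$, and the end of the proof of Lemma 4 gives $H_*=0$. This contradicts (6).

Thus, for each data set, the exceptional $A$ form a null set. The data laws for different $A$ are mutually absolutely continuous. Fubini's theorem and a countable cover by such balls complete the proof. ∎

*Proposition 2.* With one output, the filter satisfies, before truncation,

$$\det(I-z\hat F)\,H(z)=H(0)\det(I-z\hat A).$$

Suppose its worst-case error is at most $\bar J(0)-\alpha$ along a sequence, and apply Lemma 4. Since $\hat F$ is stable, a further subsequence of $\det(I-z\hat F)$ converges to a polynomial $\chi$. Then

$$\chi H_*=H_*(0)\det(I-z\bar A).$$

Take $|\lambda|=\rho(\bar A)$, so that $m_\lambda\ge1$. Observability from one output implies that $\lambda$ has algebraic multiplicity $d_\lambda$, and that $\bar C\Phi_{\bar A}$ has a pole of order $d_\lambda$ at $1/\lambda$. By Lemma 4, $H_*$ vanishes there to order at least $2d_\lambda$. The determinant vanishes only to order $d_\lambda$, so $H_*(0)=0$. This contradicts (6). ∎

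### F. Proof of Theorem 3

We first prove the analogue of (25) at spectral radius one.

**Lemma 5.** Let $\rho(\bar A)=1$ and $\alpha>0$. There are probability measures $\pi_\epsilon$ on $\{\|A-\bar A\|\le\epsilon\}$ such that, if $\epsilon\to0$ and $k\eta^2\to\infty$,

$$\sup_H\pi_\epsilon\{A:J_k(H,A)\le\bar J(0)-\alpha\}\to0.\tag{27}$$

The same holds over filters of order at most $q$, with $q\ge1$, if $k\eta/(q\log(1/\epsilon))\to\infty$.

*Proof:* Let $h$ be a small constant multiple of $\eta$, and let $\mathcal I=[1-2h,1-h]$. Consider the segment from $\bar A$ to the matrix in Lemma 2(3). For $r\in\mathcal I$, let $A_r$ be its first point with $\rho(A_r)=1/r$.

Let $\pi_\epsilon$ be the law of $TA_rT^{-1}$, where $T=I+c_0\epsilon X$ and $c_0$ is small. Here $r$ and $X$ are independent and uniform on $\mathcal I$ and on the unit ball.

Suppose the set in (27) has measure at least $\mu>0$ along a sequence. By (6), $\|H(0)\|$ is bounded below. For a fraction at least $\mu/2$ of the radii, which we call good, a fraction at least $\mu/2$ of the $X$ give a matrix in that set. Apply the Remez inequality to (17), which is affine in $X$. For each good $r$, we obtain a point $z_r$ with

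$$|z_r|=r,\qquad\|H(z_r)\|\le c_\mu\epsilon^{-1}e^{-kh}.\tag{28}$$

*General filters.* By (7), a suitably scaled entry $f$ of $H$ has $\|f\|_2\le1$ and $|f(0)|\ge1/c_\alpha$. Let $a$ range over its zeros in $\mathbb D$. Jensen's formula gives

$$\sum_a\log\frac1{|a|}+\int_{\partial\mathbb D}\log^+\frac1{|f|}\,\frac{|dz|}{2\pi}\le c_\alpha.$$

For $|z|=r\in\mathcal I$, the Poisson kernel is at most $2/h$, and $g(z,a)\le g(r,|a|)$. The Poisson–Jensen formula therefore gives

$$\max_{|z|=r}\log^+\frac1{|f(z)|}\le\frac{c_\alpha}h+\sum_ag(r,|a|).\tag{29}$$

For $x\in[0,1)$ we have

$$g(r,x)\le\log\Bigl(1+\frac{2\min\{1-r,1-x\}}{|r-x|}\Bigr).$$

If $1-x\le h/2$, this is at most $4(1-x)/h$. Otherwise its average over $\mathcal I$ is at most an absolute constant. In both cases the average is at most $c(1-x)/h\le c\log(1/x)/h$.

The left side of (29) thus has average at most $c_\alpha/h$ over $\mathcal I$. By (28), it is at least $kh-\log(c_\mu/\epsilon)$ on the good radii. Hence $kh^2$ is bounded, a contradiction.

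*Filters of order at most $q$.* Before truncation, $H=\Xi/\chi$. Here $\Xi$ and the scalar $\chi$ are polynomials of degree at most $q$, with $\chi(0)=1$. By stability, the absolute values of the coefficients of $\chi$ sum to at most $2^q$.

After truncation, $\chi H-\Xi$ contains only the powers $z^{k+1},\dots,z^{k+q}$. By (7) and (28),

$$\|\Xi(z_r)\|\le c_\mu4^q\epsilon^{-1}e^{-kh}.$$

Choose $q+1$ good radii with consecutive gaps at least $\sigma=\mu h/(4q)$. The Lagrange weights for evaluating $\Xi(0)$ from the corresponding points $z_r$ have absolute values summing to at most

$$\sigma^{-q}\sum_{i=0}^q\frac1{i!\,(q-i)!}\le(c_\mu/h)^q.$$

So $\|H(0)\|=\|\Xi(0)\|\le(c_\mu/h)^q\epsilon^{-1}e^{-kh}\to0$, again a contradiction. ∎

*Items 1–3.* Put $\epsilon=N^{-1/2}$. Let $\mathcal L_A$ be the likelihood ratio of the offline data under $A$ against $\bar A$.

Given the earlier experiments, each record is a centered Gaussian vector of fixed dimension, after omitting inputs determined by feedback. Its covariance is uniformly positive definite and Lipschitz in $A$. Its conditional likelihood ratio therefore has second moment at most $1+c\epsilon^2$. Thus

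$$E_{\bar A}\mathcal L_A^2\le(1+c/N)^{2N}\le c.$$

By Cauchy–Schwarz and Fubini's theorem, for every design and every level $x$,

$$\int\Pr\nolimits_A\{J_k(H,A)\le x\}\,d\pi_\epsilon(A)\le c\Bigl(\sup_H\pi_\epsilon\{A:J_k(H,A)\le x\}\Bigr)^{1/2}.$$

The left side is at least $\mathsf P_N(x)$. Now (25) gives item 1, and Lemma 5 gives items 2 and 3.

*Items 4 and 5.* Put $\epsilon=(1+2c_\delta)/\sqrt N$. With probability at least $1-\delta$, the ball used by the minimax design contains the true $\theta$ and is contained in $\Theta_\epsilon$. On that event, $J_k(H,\theta)\le J_k^*(\epsilon)$. Theorem 2 gives item 4, and (10) and (11) give item 5.

*Item 6.* On the same event, $\theta,\hat\theta\in\Theta_\epsilon$. Repeat Step 4 of Appendix C with this $\hat\theta$, with $b=1$ and with $\beta=1/4$. In place of (20), use $1\le e^{ck\eta}|z|^k$ on $Y$. Then (22) becomes

$$D^2\le c\,e^{ck\eta}\,\eta\log(k+2).$$

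This tends to zero when $k=o(\eta^{-1}\log(1/\epsilon))$, and (9) completes the proof. ∎
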